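# Symmetrization of Asymmetric Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a cone and its dual be equipped with unrelated normal barriers with parameters $\nu_P$ and $\nu_D$. We give a formula, symmetric in these two barriers, which turns them into a conjugate pair with parameter $\nu_P+\nu_D+2$. As a consequence, if a cone has a $\nu$-normal barrier and is mapped onto its dual by a self-adjoint operator, then it has a $(2\nu+2)$-normal barrier which this operator identifies with its own Fenchel transform. The new barrier can be evaluated by one eigenvector computation and $O(\sqrt\nu\ln\nu+\ln\ln\frac1\epsilon)$ Newton steps, uniformly over the interior of the cone. For an arbitrary linear isomorphism onto the dual cone, we prove the existence of a self-conjugate barrier with parameter at most $2\nu^3+3$. The general bound known before was the dimension of the cone.

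**Keywords:** conic optimization, self-concordant barriers, self-dual cones, Fenchel transform, kernel average, canonical barrier.

## 1 Introduction

**Motivation.** Nesterov [11] developed primal-dual methods for a cone $K\subset E$ and its dual $K^*\subset E^*$ whose barriers $F_P$ and $F_D$ form an *asymmetric* pair. This means that $F_D$ differs from the Fenchel transform

$$F_P^*(s)=\sup_x\,[-\langle s,x\rangle-F_P(x)].$$

His two examples, the power cone and the exponential cone, have a further property. In both cases there is a self-adjoint operator $J:E\to E^*$ with $JK=K^*$, and the dual barrier is $F_D=F_P\circ J^{-1}$. Thus, there are two ways to equip $K^*$ with a barrier. The choice $F_P\circ J^{-1}$ respects the identification of the cones, but it is not conjugate to $F_P$. The choice $F_P^*$ is conjugate, but it puts different barriers on two copies of the same cone.

In this paper we ask what it costs to have both properties. Let us call a linear isomorphism $J:E\to E^*$ with $JK=K^*$ a *duality* of $K$. A barrier $M$ for $K$ is *self-conjugate* with respect to $J$ if

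$$M^*(Jx)=M(x),\quad x\in\operatorname{int}K. \tag{1.1}$$

*If $K$ has a duality and a barrier with a small parameter, does it have a self-conjugate barrier with a small parameter?*

For symmetric cones, (1.1) is a basic property of the self-scaled barriers [13]. For general cones, the only construction known to us is the *canonical barrier* of Hildebrand [8] and Fox [7], which commutes with conjugation up to an additive constant. It is defined by a Monge–Ampère equation, and its parameter is $n=\dim E$. It does not benefit from the existence of better barriers. We will see cones with a $3$-normal barrier on which every self-concordant multiple of the canonical barrier has parameter at least $n/2$.

We show that the answer is positive, with bounds independent of the dimension. For a self-adjoint duality, definite or not, the parameter $\nu$ becomes $2\nu+2$. In particular, every cone which is self-dual for some inner product has a self-conjugate barrier whose parameter is optimal up to an absolute factor.

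Several averages of convex functions are known to commute with conjugation. The proximal average [3] does not preserve logarithmic homogeneity. The geometric mean [1] is the limit of infinitely many averaging steps, each of which may worsen the constant of self-concordance. We use the *kernel average* of Bauschke and Wang [4]. Its conjugation rule, and the idea of averaging a function with its own transform, are taken from that work. Our contribution is to take as the kernel the barrier of an auxiliary Lorentz cone, to show that a suitable kernel exists for every duality, and to bound the cost of the computation. The auxiliary cone need not resemble $K$, and it adds only two units to the parameter.

**Contents.** In Section 2 we symmetrize an arbitrary asymmetric pair. In Section 3 we obtain the bound $2\nu+2$ for self-adjoint dualities. Section 4 shows how to compute these barriers from $F_P$ and $F_D$ alone, with a complexity independent of the point. In Section 5 we treat general dualities and prove the bound $2\nu^3+3$. Section 6 contains examples and the remaining questions.

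**Notation.** We assume that $n\ge2$. A cone is *normal* if it is closed, convex and pointed, and has interior points. A *$\nu$-normal barrier* for a normal cone $K$ is a convex function $F\in C^3(\operatorname{int}K)$ which tends to $+\infty$ at the boundary and satisfies

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad F(\tau x)=F(x)-\nu\ln\tau,\quad\tau>0.$$

Here $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$, and $\|\cdot\|_x^*$ denotes the dual norm. Barriers are extended by $+\infty$ outside their domains. We write $f\doteq g$ if $f=g+\text{const}$.

We use the following standard facts [10, 12]. The function $F^*$ is a $\nu$-normal barrier for $K^*$. Parameters add under direct sums. The restriction of $F$ to a subspace meeting $\operatorname{int}K$ is again $\nu$-normal. Finally, for $x\in\operatorname{int}K$,

$$\langle-\nabla F(x),x\rangle=\|x\|_x^2=(\|\nabla F(x)\|_x^*)^2=\nu, \tag{1.2}$$

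$$\|h\|_x\le1\ \Rightarrow\ x+h\in K, \tag{1.3}$$

$$\|u\|_x\le\langle-\nabla F(x),u\rangle,\quad u\in K. \tag{1.4}$$

From (1.3) we get

$$\|s\|_x^*\le\langle s,x\rangle,\quad s\in K^*. \tag{1.5}$$

Define $|h|_x=\min\{t\ge0:\ tx\pm h\in K\}$. This norm depends only on the cone, and

$$|h|_x\le\|h\|_x\le\nu|h|_x. \tag{1.6}$$

The first inequality is (1.3). For the second one, apply (1.4) to both terms of $2h=(tx+h)-(tx-h)$.

## 2 Symmetrization of an asymmetric pair

Let $R:W\to W^*$ be a nondegenerate self-adjoint operator whose quadratic form has exactly one positive square. The set $\{y:\langle Ry,y\rangle>0\}$ has two components. The closure $L$ of either of them is a *Lorentz cone*, and $H_L(y)=-\ln\langle Ry,y\rangle$ is a $2$-normal barrier for it. We allow $\dim W=1$. A direct computation gives

$$L^*=RL,\qquad H_L^*(Ry)=H_L(y)+2\ln2-2. \tag{2.1}$$

Let $N\subset V$ be subspaces of $E$, let $\pi:V\to W=V/N$ be the quotient map, and let $L\subset W$ be a Lorentz cone. The function $H$ which equals $H_L\circ\pi$ on $V$ and $+\infty$ outside $V$ is called a *Lorentz kernel*. The kernel is *full* if $N=\{0\}$ and $V=E$. The other kernels are needed only in Section 5.

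For three functions on the same space, denote

$$[F,G;H](x)=\inf_y\,[F(x+y)+G(x-y)+H(y)]. \tag{2.2}$$

Up to scaling, this is the kernel average of [4].

**Lemma 1** *Let $F$ and $G$ be normal barriers for normal cones $K_1\subseteq K_2$ in $E$, and let $H$ be a Lorentz kernel. Then $M=[F,G;H]$ is a $(\nu_F+\nu_G+2)$-normal barrier for a normal cone $\tilde K$ with $K_1\subseteq\tilde K\subseteq K_2$. Moreover,*

$$M^*=[G^*,F^*;H^*]+(\nu_F+\nu_G)\ln2. \tag{2.3}$$

**Proof:**
Consider the closed convex cone

$$\hat K=\{(x,y)\in E\times V:\ x+y\in K_1,\ x-y\in K_2,\ \pi y\in L\}.$$

The map $(x,y)\mapsto(x+y,x-y,\pi y)$ is injective. If $x\in\operatorname{int}K_1$ and $y\in\operatorname{dom}H$ is small enough, then the image of $(x,y)$ is interior to $K_1\times K_2\times L$. Therefore $\hat K$ is normal, and

$$\hat F(x,y)=F(x+y)+G(x-y)+H(y)$$

is a normal barrier for it with parameter $\hat\nu=\nu_F+\nu_G+2$. The domain of $M$ is the projection of $\operatorname{int}\hat K$. Hence it is open, and it lies between $\operatorname{int}K_1$ and $\operatorname{int}K_2$.

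For $s\in\operatorname{int}K_2^*$, the linear function $2\langle s,x\rangle=\langle s,x+y\rangle+\langle s,x-y\rangle$ is positive on $\hat K\setminus\{0\}$. Thus $(s,0)\in\operatorname{int}\hat K^*$. It follows that $M^*(s)=\hat F^*(s,0)$ is a $\hat\nu$-normal barrier for a normal cone, and so is $M^{**}$. The function $M^{**}$ is the closure of the proper convex function $M$. Since both functions have open domains, they coincide. This proves the first statement.

Next, put $u=x+y$ and $v=x-y$. The interior points found above allow us to apply the Fenchel duality theorem (Section 31 in [15]):

$$\begin{aligned}
M^*(s)&=\sup_{u,v}\left[-\tfrac12\langle s,u+v\rangle-F(u)-G(v)-H\left(\tfrac{u-v}2\right)\right]\\
&=\inf_r\ \sup_{u,v}\left[-\tfrac12\langle s-r,u\rangle-\tfrac12\langle s+r,v\rangle-F(u)-G(v)+H^*(r)\right]\\
&=\inf_r\left[G^*\left(\tfrac{s+r}2\right)+F^*\left(\tfrac{s-r}2\right)+H^*(r)\right].
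\end{aligned}$$

By logarithmic homogeneity, this is (2.3). □

The important feature of (2.3) is that the first two arguments change places. Let $F_P$ and $F_D$ be normal barriers for $K$ and $K^*$, and put $\nu_\Psi=\nu_P+\nu_D$, as in [11]. Fix a full Lorentz kernel $H$ on $E$. By (2.1), $H^*$ is a full Lorentz kernel on $E^*$, up to a constant. Define

$$\begin{aligned}
M_P(x)&=\inf_y\ \sup_s\,[F_P(x+y)-F_D(s)-\langle s,x-y\rangle+H(y)],\\
M_D(s)&=\inf_r\ \sup_x\,[F_D(s+r)-F_P(x)-\langle s-r,x\rangle+H^*(r)],
\end{aligned} \tag{2.4}$$

where the variables run over the domains of the barriers. The second line is the first one with the primal and dual objects interchanged.

**Theorem 1** *The functions $M_P$ and $M_D$ are $(\nu_\Psi+2)$-normal barriers for $K$ and $K^*$, and*

$$M_P^*=M_D+\nu_\Psi\ln2.$$

**Proof:**
We have $M_P=[F_P,F_D^*;H]$ and $M_D=[F_D,F_P^*;H^*]$. Apply Lemma 1 with $K_1=K_2=K$. □

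## 3 Self-conjugate barriers for self-dual cones

For an isomorphism $J:E\to E^*$ and a proper closed convex function $f$ on $E$, denote

$$f^J(x)=f^*(Jx),\qquad A=(J^*)^{-1}J.$$

Then $(f^J)^*(s)=f((J^*)^{-1}s)$. Consequently,

$$(f^J)^J=f\circ A. \tag{3.1}$$

Substituting $s=Jx$ and $r=Jy$ in (2.3), we get

$$[F,G;H]^J=[G^J,F^J;H^J]+(\nu_F+\nu_G)\ln2. \tag{3.2}$$

Additive constants cause no difficulty:

$$M^J=M+c\quad\Rightarrow\quad\left(M+\tfrac c2\right)^J=M+\tfrac c2. \tag{3.3}$$

Thus, when $A=I$, we need only a kernel with $H^J\doteq H$. In view of (2.1), a Lorentz barrier has this property whenever

$$J=RU,\qquad U^*RU=R,\qquad UL=L. \tag{3.4}$$

This condition does not involve the cone $K$.

Assume that $J=J^*$ and that the form $\langle Jy,y\rangle$ has a positive square. In a suitable basis, $J=\operatorname{diag}(1,\pm1,\dots,\pm1)$. In this basis, take

$$H(y)=-\ln\left[\left(y^{(1)}\right)^2-\sum_{i\ge2}\left(y^{(i)}\right)^2\right],\quad y^{(1)}>0. \tag{3.5}$$

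The operator $U=R^{-1}J$ only changes the signs of some coordinates with $i\ge2$. Hence (3.4) holds, and $H^J=H+2\ln2-2$.

**Theorem 2** *Let $F$ be a $\nu$-normal barrier for $K$, and let $J$ be a self-adjoint duality of $K$. Then, with the kernel (3.5), the function*

$$M(x)=\inf_y\,[F(x+y)+F^*(J(x-y))+H(y)]+(\nu+1)\ln2-1 \tag{3.6}$$

*is a $(2\nu+2)$-normal barrier for $K$, and $M^*(Jx)=M(x)$.*

*If the self-adjoint isomorphism $J$ satisfies only $JK\subseteq K^*$, then $M$ is a self-conjugate $(2\nu+2)$-normal barrier for a normal cone $\tilde K\supseteq K$ with $J\tilde K=\tilde K^*$.*

**Proof:**
For $x\in\operatorname{int}K$ we have $\langle Jx,x\rangle>0$, so the kernel (3.5) is defined. The function $F^J$ is a $\nu$-normal barrier for the cone $J^{-1}K^*\supseteq K$. By Lemma 1, $M_0=[F,F^J;H]$ is a $(2\nu+2)$-normal barrier for a cone $\tilde K$ between $K$ and $J^{-1}K^*$. In particular, $\tilde K=K$ if $J$ is a duality.

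Since $A=I$, relations (3.1) and (3.2) give

$$M_0^J=[F,F^J;H^J]+2\nu\ln2=M_0+(2\nu+2)\ln2-2.$$

By (3.3), $M^J=M$. Comparing the domains of these two functions, we obtain $J\tilde K=\tilde K^*$. □

Barker and Foran [2] proved that a cone contained in its Euclidean dual can be extended to a self-dual cone. The second part of the theorem gives such an extension with control of the barrier parameter.

The barrier $M$ also provides an analogue of the inversion in a symmetric cone. Define $\iota(x)=-J^{-1}\nabla M(x)$. Differentiating (1.1), we get $\iota(x)=-\nabla M^*(Jx)$. Hence

$$\iota(\iota(x))=-\nabla M^*(-\nabla M(x))=x.$$

If $J$ is positive definite, then $\iota$ has a unique fixed point $e$, the minimizer of $\frac12\langle Jx,x\rangle+M(x)$. At this point $(J^{-1}\nabla^2M(e))^2=I$, and therefore $\nabla^2M(e)=J$.

## 4 Path-following computation of the new barriers

For several particular cones, the conjugate barriers can be computed by special procedures [9]. Here we assume only that the values and the first two derivatives of $F_P$ and $F_D$ are available. By symmetry, it is enough to consider $M_P$. For a self-adjoint duality this covers (3.6) as well: if $F_P=F$ and $F_D=F\circ J^{-1}$, then $F_D^*=F^J$.

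We adapt the path-following scheme of [14] and of Section 5 in [11], replacing its quadratic term by a skew-symmetric operator (see also Chapter 7 in [12]). Let $\mathcal B$ be a self-concordant function with positive definite Hessian, tending to $+\infty$ at the boundary of its domain. Let $\|\cdot\|_w$ be its local norm, and let $S^*=-S$. Define

$$\mathcal G(w)=\nabla\mathcal B(w)+Sw+q,\qquad\sigma_w(g)=\|(\nabla^2\mathcal B(w)+S)^{-1}g\|_w.$$

For $d=(\nabla^2\mathcal B(w)+S)^{-1}g$ we have $\|d\|_w^2=\langle g,d\rangle$. If $g=Sh$, then $\nabla^2\mathcal B(w)d=S(h-d)$, and so $\langle\nabla^2\mathcal B(w)d,h-d\rangle=0$. Therefore

$$\sigma_w(g)\le\|g\|_w^*,\qquad\sigma_w(Sh)\le\|h\|_w. \tag{4.1}$$

For a fixed vector $g$, consider the neighborhoods

$$\mathcal N(\mu)=\{w:\ \|\mathcal G(w)-\mu g\|_w^*\le\tfrac19\}.$$

**Lemma 2** *Let $\theta,\Gamma\ge1$. Assume that for all $\mu\in(0,1]$ and $w\in\mathcal N(\mu)$,*

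$$\sigma_w(\mu g)\le\tfrac19+\theta,\qquad\|g\|_w^*\le\Gamma. \tag{4.2}$$

*Let $\epsilon\in(0,\frac19]$. Starting from a point of $\mathcal N(1)$, one can find $w$ with $\|\mathcal G(w)\|_w^*\le\epsilon$ in $O(\theta\ln(2\Gamma)+\ln\ln\frac1\epsilon)$ Newton steps.*

**Proof:**
The Newton step for the equation $\mathcal G=b$ is $w_+=w-d$, where $d=(\nabla^2\mathcal B(w)+S)^{-1}(\mathcal G(w)-b)$. The new residual does not contain $S$:

$$\mathcal G(w_+)-b=\nabla\mathcal B(w-d)-\nabla\mathcal B(w)+\nabla^2\mathcal B(w)d.$$

Let $\delta=\|d\|_w<1$. The usual estimate of this remainder (see the proof of Theorem 4.1.14 in [10]) gives

$$\|\mathcal G(w_+)-b\|_{w_+}^*\le\left(\tfrac\delta{1-\delta}\right)^2. \tag{4.3}$$

Take $w\in\mathcal N(\mu)$, $\alpha=\frac5{4+36\theta}$ and $b=(1-\alpha)\mu g$. By (4.1) and (4.2), $\delta\le\frac19+\alpha(\frac19+\theta)=\frac14$. Thus $w_+\in\mathcal N((1-\alpha)\mu)$.

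After $O(\theta\ln(2\Gamma))$ such steps we have $\mu\Gamma\le\frac19$, and hence $\|\mathcal G(w)\|_w^*\le\frac29$. From then on, the steps with $b=0$ converge quadratically by (4.3). □

Fix $x\in\operatorname{int}K$, and denote by $\mathcal L(y,s)$ the expression in brackets in the first line of (2.4). Its saddle point $w_*=(y_*,s_*)$ is the zero of the map

$$\mathcal G(y,s)=\big(\nabla F_P(x+y)+\nabla H(y)+s,\ \ \nabla F_D(s)+x-y\big). \tag{4.4}$$

This map has the required form, with

$$\mathcal B(y,s)=F_P(x+y)+H(y)+F_D(s),\qquad S(y,s)=(s,-y).$$

The saddle point gives both $M_P(x)=\mathcal L(w_*)$ and $\nabla M_P(x)=\nabla F_P(x+y_*)-s_*$.

The difficulty is that $x$ may be arbitrarily close to the boundary, while $L$ is unrelated to $K$. We deal with it by the choice of the starting point. Below, the local norms at points of $K$ refer to $F_P$, and those at points of $K^*$ refer to $F_D$.

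**1. Choice of $y_1$.** Put $D=\nabla^2F_P(x)$, and let $y_1$ minimize $4\|y\|_x^2+H(y)$. Then

$$8Dy_1=-\nabla H(y_1)=\frac{2Ry_1}{\langle Ry_1,y_1\rangle},\qquad\|y_1\|_x=\tfrac12,\qquad\|\nabla H(y_1)\|_x^*=4. \tag{4.5}$$

Thus $y_1$ is an eigenvector of $D^{-1}R$ for its only positive eigenvalue, which is simple. It is determined by the conditions $y_1\in L$ and $\|y_1\|_x=\frac12$. Put $v=x-y_1\in\operatorname{int}K$.

**2. Choice of $s_1$.** Consider the compact set

$$\Sigma=\{s\in K^*:\ \langle s,v\rangle=\nu_D\}$$

and its relative interior point $s_0=-\frac{\nu_D}{\nu_P}\nabla F_P(v)$. We apply Lemma 2 to the restriction of $F_D$ to $\Sigma$, with $S=0$, $q=0$, and with $g$ equal to its gradient at $s_0$. By (1.2), we can take $\theta=\sqrt{\nu_D}$.

To find $\Gamma$, put $u=-\nabla F_D(s_0)\in K$. By (1.4) and (1.5), every $s\in\Sigma$ satisfies

$$0\le\langle s,u\rangle\le\|s\|_v^*\|u\|_v\le\nu_D\langle-\nabla F_P(v),u\rangle=\nu_P\langle s_0,u\rangle=\nu_P\nu_D.$$

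The unit balls of the restricted local norms lie in $\Sigma$. Hence we can take $\Gamma=\nu_P\nu_D$.

Therefore, in $O(\sqrt{\nu_\Psi}\ln\nu_\Psi)$ steps we get $s_1\in\Sigma$ such that $\|\nabla F_D(s_1)+tv\|_{s_1}^*\le\delta=\frac1{27}$ for some real $t$. Pairing this residual with $s_1$, we obtain $|t-1|\le\delta/\sqrt{\nu_D}$. It follows that $\|v\|_{s_1}^*\le(\sqrt{\nu_D}+\delta)/(1-\delta)$, and

$$\|\nabla F_D(s_1)+v\|_{s_1}^*\le\delta+\delta\,\tfrac{1+\delta}{1-\delta}\le\tfrac19. \tag{4.6}$$

**3. Main path.** We apply Lemma 2 to the map (4.4), starting from $(y_1,s_1)$, with

$$g=(g_1,0),\qquad g_1=\nabla F_P(x+y_1)+\nabla H(y_1)+s_1.$$

**Theorem 3** *For every $x\in\operatorname{int}K$ and $\epsilon\in(0,\frac19]$, this procedure uses one eigenvector computation and*

$$O\left(\sqrt{\nu_\Psi}\ln\nu_\Psi+\ln\ln\tfrac1\epsilon\right)$$

*Newton steps to find a point $w$ with*

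$$|\mathcal L(w)-M_P(x)|\le\epsilon^2,\qquad\|w-w_*\|_w\le\tfrac\epsilon{1-\epsilon}.$$

*The constant in the complexity estimate is absolute.*

**Proof:**
By (4.6), $(y_1,s_1)\in\mathcal N(1)$. Let us check (4.2) at a point $w=(y,s)\in\mathcal N(\mu)$. The Hessian of $\mathcal B$ is block diagonal, so each component of $\mathcal G(w)-\mu g$ has dual norm at most $\frac19$. If $r$ is the first component, then

$$\mu g=(\nabla F_P(x+y)+\nabla H(y),0)+S(0,s)-(r,0).$$

By (4.1) and (1.2), we can take $\theta=\sqrt{\nu_P}+\sqrt2+\sqrt{\nu_D}$.

The bound on the second component, together with (1.4), gives

$$\langle s',x-y\rangle\ge\langle s',-\nabla F_D(s)\rangle-\tfrac19\|s'\|_s\ge0,\quad s'\in K^*.$$

Thus $x-y\in K$. If $\|(d,0)\|_w\le1$, then $x+y\pm d\in K$, and hence $2x\pm d\in K$. By (1.6), $\|d\|_x\le2\nu_P$. Therefore $\|g\|_w^*\le2\nu_P\|g_1\|_x^*$.

Let us estimate the terms of $g_1$. Since $\|y_1\|_x=\frac12$, self-concordance gives $\|\nabla F_P(x+y_1)\|_x^*\le2\sqrt{\nu_P}$. Also $2v-x=x-2y_1\in K$, so that

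$$\|s_1\|_x^*\le\langle s_1,x\rangle\le2\langle s_1,v\rangle=2\nu_D.$$

In view of (4.5), we can take $\Gamma=4\nu_P(\sqrt{\nu_P}+2+\nu_D)$. Lemma 2 now gives $\|\mathcal G(w)\|_w^*\le\epsilon$ in the stated number of steps.

For the final point $w=(y,s)$ we have

$$\inf_{y'}\mathcal L(y',s)\le M_P(x)\le\sup_{s'}\mathcal L(y,s').$$

The self-concordant functions $\mathcal L(\cdot,s)$ and $-\mathcal L(y,\cdot)$ have Newton decrements at most $\epsilon$ at $y$ and $s$. By Theorem 4.1.13 in [10], both bounds differ from $\mathcal L(w)$ by at most $-\epsilon-\ln(1-\epsilon)\le\epsilon^2$.

Finally, put $\rho=\|w-w_*\|_w$. By Theorem 4.1.7 in [10] and the skew symmetry of $S$,

$$\tfrac{\rho^2}{1+\rho}\le\langle\nabla\mathcal B(w)-\nabla\mathcal B(w_*),w-w_*\rangle=\langle\mathcal G(w),w-w_*\rangle\le\epsilon\rho.$$

□

## 5 General dualities

Let $J$ be an arbitrary duality of $K$. Passing to the dual cones in $JK=K^*$, we get $J^*K=K^*$. Hence $A=(J^*)^{-1}J$ is an automorphism of $K$. By (3.1), a self-conjugate barrier must be invariant under $A$, and so must a self-conjugate kernel. The powers of $A$ may be unbounded, and $A$ need not preserve any Lorentz cone in $E$. For this reason we allow kernels which are not full.

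**Lemma 3** *For every duality $J$ of a normal cone, there is a Lorentz kernel $H$ with $H^J\doteq H$.*

**Proof:**
Consider the nondegenerate bilinear form $\beta(x,y)=\langle Jx,y\rangle$. By the definition of $A$,

$$\beta(x,y)=\beta(y,Ax)=\beta(Ax,Ay). \tag{5.1}$$

Therefore, for every polynomial $f$,

$$\beta(f(A)x,y)=\beta(x,f(A^{-1})y). \tag{5.2}$$

In particular, the generalized eigenspaces for eigenvalues $\lambda$ and $\lambda'$ are orthogonal unless $\lambda\lambda'=1$.

For an $A$-invariant subspace $N$, the left and right orthogonal complements coincide by (5.1). We denote this invariant subspace by $N'$, and we call $N$ *isotropic* if $N\subseteq N'$. In that case $\beta$ and $A$ descend to $W=N'/N$. The induced form is nondegenerate, and (5.1) remains valid. We keep the letters $J$ and $A$ for the induced operators.

Suppose that a Lorentz cone $L\subset W$ satisfies (3.4), and let $H$ be the corresponding kernel, with $V=N'$. Then

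$$H^J(y)=\sup_{z\in N'}[-\beta(y,z)-H_L(\pi z)].$$

This is $+\infty$ for $y\notin N'$, and it equals $H_L^J(\pi y)$ for $y\in N'$. Thus $H^J\doteq H$. It remains to find $N$ and $L$.

We need the following observation.

(∗) *If there is no nonzero invariant isotropic subspace, then $A$ is semisimple and all its eigenvalues have modulus one.*

Indeed, for an invariant subspace $Z$, the intersection $Z\cap Z'$ is invariant and isotropic, so it is zero. Hence $Z'$ is an invariant complement of $Z$, which proves semisimplicity. The real spectral subspaces for $|\lambda|>1$ and for $|\lambda|<1$ are invariant and isotropic, so they vanish.

Write $E=E_1\oplus E_2$, where $E_1$ is the spectral subspace of the positive real eigenvalues and $E_2$ is that of all other eigenvalues. These subspaces are orthogonal in both orders, and we treat them separately.

*The space $E_2$.* Let $N_2\subset E_2$ be a maximal invariant isotropic subspace, and put $W_2=N_2'/N_2$, with the complement taken in $E_2$. By (∗), there is a positive definite $B_0$ on $W_2$ with $A^*B_0A=B_0$. The map $T(B)=J^*B^{-1}J$ satisfies $T(T(B))=A^*BA$. Hence it interchanges $B_0$ and $T(B_0)$.

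Let $B$ be the geometric mean of these two positive definite operators. This mean is symmetric in its arguments and commutes with inversion and with congruences (Chapter 4 in [5]). Therefore $T(B)=B$. Put $R_2=-B$ and $U_2=-B^{-1}J$. Then $J=R_2U_2$ on $W_2$, and $U_2^*R_2U_2=R_2$.

*The space $E_1$.* Here the real powers $A^t$ are defined, and they are polynomials in $A$. Identity (5.2) extends by interpolation to $f(\lambda)=\lambda^t$, so these powers preserve $\beta$. The nondegenerate form $\beta_0(x,y)=\beta(x,A^{1/2}y)$ is symmetric:

$$\beta(x,A^{1/2}y)=\beta(A^{1/2}y,Ax)=\beta(y,A^{1/2}x).$$

By the Perron–Frobenius theorem for cones, $A$ has an eigenvector $z\in K$ with a positive eigenvalue. Since $Jz\in K^*$, we have $\beta_0(z,z)\ge0$. Hence the number $p$ of positive squares of $\beta_0$ is at least one.

Among the invariant isotropic subspaces of $E_1$ of dimension at most $p-1$, choose a maximal one, $N_1$. Put $W_1=N_1'/N_1$, with the complement taken in $E_1$. An invariant subspace has the same orthogonal complement for $\beta$ and for $\beta_0$. Thus $\beta_0$ has $p-\dim N_1$ positive squares on $W_1$. There are two cases.

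- If $\dim N_1=p-1$, let $R_1=JA^{-1/2}$ be the operator of $\beta_0$ on $W_1$, and let $U_1=A^{1/2}$. The operators $A^t$, $0\le t\le\frac12$, preserve $\beta_0$ and connect $U_1$ with the identity. Hence $U_1$ preserves each of the two Lorentz cones of $R_1$, and (3.4) holds.
- If $\dim N_1<p-1$, then $W_1$ has no nonzero invariant isotropic subspace. Indeed, such a subspace would contain an eigenvector, and we could enlarge $N_1$ by one dimension. By (∗), $A=I$ on $W_1$. Thus $\beta=\beta_0$ on $W_1$, and (3.5) gives $R_1$ and $U_1$ satisfying (3.4).

Finally, take $N=N_1\oplus N_2$, $R=R_1\oplus R_2$ and $U=U_1\oplus U_2$. The form of $R$ has exactly one positive square, $J=RU$, and $U$ is an isometry of $R$. It cannot interchange the two Lorentz cones of $R$, since it preserves their intersections with $W_1$. □

We will obtain an invariant barrier by averaging over the powers of $A$. For the limit to be three times differentiable, we need a preliminary smoothing.

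**Lemma 4** *If $K$ has a $\nu$-normal barrier, then for every $\nu'>\nu$ it has a $\nu'$-normal barrier $\tilde F\in C^\infty$ such that, for some constant $c$,*

$$|D^4\tilde F(x)[h,h,h,h]|\le c\,|h|_x^4,\quad x\in\operatorname{int}K,\ h\in E. \tag{5.3}$$

**Proof:**
Let $F$ be the given barrier. The function $\phi(x)=\ln\int_{K^*}e^{-\langle s,x\rangle}ds$ is an $n$-normal barrier for $K$ (Section 2.1 in [6]). Put $C(x)=\nabla^2\phi(x)$. Up to sign, the derivatives of $\phi$ are the cumulants of a log-concave distribution with covariance $C(x)$. The central moments of a log-concave random variable with unit variance are bounded by constants depending only on their order. Hence, for every $k\ge2$, the derivative $D^k\phi(x)$ is bounded in the norm of $C(x)$, uniformly in $x$.

Let $\eta$ be a smooth radial probability density supported in the unit ball. For small $\delta>0$, define

$$F_\delta(x)=\int F\big(x+\delta C(x)^{-1/2}\xi\big)\,\eta(\xi)\,d\xi.$$

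Since $\eta$ is radial, this definition does not depend on the linear coordinates in $E$. Since $C(\tau x)=\tau^{-2}C(x)$, we have $F_\delta(\tau x)=F_\delta(x)-\nu\ln\tau$.

Fix $x_0$, and choose coordinates with $C(x_0)=I$. All constants below depend only on $n$, $\nu$ and $\eta$. Applying (1.6) to both barriers, we get $n^{-2}I\preceq\nabla^2F(x_0)\preceq\nu^2I$. Hence the first three derivatives of $F$ are bounded in the ball of radius $\frac1{2\nu}$ around $x_0$. At $x_0$, the map $x\mapsto x+\delta C(x)^{-1/2}\xi$ differs from the identity by $O(\delta)$, together with its first three derivatives. The chain rule and the self-concordance of $F$ give

$$F_\delta(x_0)=F(x_0)+O(\delta),\qquad\nabla^2F_\delta(x_0)=\nabla^2F(x_0)+O(\delta),$$

$$|D^3F_\delta(x_0)[h,h,h]|\le(2+O(\delta))\,\langle\nabla^2F_\delta(x_0)h,h\rangle^{3/2}.$$

Thus $\tilde F=\frac{\nu'}\nu F_\delta$ is a $\nu'$-normal barrier for $\delta$ small enough. Finally,

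$$F_\delta(x)-F(x_0)=\delta^{-n}\sqrt{\det C(x)}\int[F(z)-F(x_0)]\,\eta\big(\delta^{-1}C(x)^{1/2}(z-x)\big)\,dz.$$

This shows that $F_\delta\in C^\infty$ and $D^4F_\delta(x_0)=O(\delta^{-4})$. Inequality (5.3) follows from (1.6) for $\phi$. □

**Lemma 5** *Let $K$ have a $\nu$-normal barrier, and let $A$ be an automorphism of $K$. For every $\nu'>\nu$, there is a $(\nu')^3$-normal barrier $\bar F$ for $K$ with $\bar F\circ A\doteq\bar F$.*

**Proof:**
Take $\tilde F$ from Lemma 4, fix $x_0\in\operatorname{int}K$, and put

$$F_k(x)=\tilde F(A^kx)-\tilde F(A^kx_0),\qquad f_m=\tfrac1m\sum_{k=0}^{m-1}F_k.$$

Each $F_k$ is a $\nu'$-normal barrier for $K$. Since $|Ah|_{Ax}=|h|_x$, all of them satisfy (5.3) with the same $c$. Together with (1.2), (1.6) and self-concordance, this bounds their first four derivatives on compact subsets of $\operatorname{int}K$, uniformly in $k$. Therefore a subsequence of $\{f_m\}$ converges locally in $C^3$ to a function $f$.

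The gradient of $f_m\circ A-f_m$ equals $\frac1m\nabla(F_m-F_0)$, and it tends to zero. Thus $f\circ A\doteq f$.

Fix $x$ and $h$, and put $a_k=\langle\nabla^2F_k(x)h,h\rangle^{1/2}$. By (1.6), $|h|_x\le a_k\le\nu'|h|_x$. Hence

$$|D^3f_m(x)[h,h,h]|\le\tfrac2m\sum_{k<m}a_k^3\le2\nu'|h|_x\cdot\tfrac1m\sum_{k<m}a_k^2\le2\nu'\langle\nabla^2f_m(x)h,h\rangle^{3/2}.$$

Consequently, $\bar F=(\nu')^2f$ satisfies the self-concordance inequality. It is logarithmically homogeneous with parameter $(\nu')^3$.

It remains to check the behavior at the boundary. We have $\langle\nabla^2f(x)h,h\rangle\ge|h|_x^2$. So, for $z\in\partial K$, the second derivative of $t\mapsto f(x_0+t(z-x_0))$ is at least $(1-t)^{-2}$. This function therefore tends to $+\infty$ as $t\to1$. By Theorem 7.5 in [15], the closure of $f$ equals $+\infty$ on $\partial K$, which is the barrier property. □

**Theorem 4** *Let $K$ have a $\nu$-normal barrier, and let $J$ be any duality of $K$. Then $K$ has a normal barrier $M$ with parameter at most $2\nu^3+3$ such that $M^*(Jx)=M(x)$. If $((J^*)^{-1}J)^k=I$ for some $k\ge1$, then there is also such a barrier with parameter $2k\nu+2$.*

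**Proof:**
Take $H$ from Lemma 3 and $\bar F$ from Lemma 5, with $2(\nu')^3\le2\nu^3+1$. If $A^k=I$, we can use instead $\bar F=\sum_{j=0}^{k-1}F\circ A^j$, where $F$ is the given barrier. By Lemma 1, $M_0=[\bar F,\bar F^J;H]$ is a normal barrier for $K$ with the required parameter. By (3.1) and (3.2),

$$M_0^J\doteq[\bar F\circ A,\bar F^J;H^J]\doteq M_0.$$

We remove the constant by (3.3). □

## 6 Examples and discussion

Both cones of [11] are covered by Theorem 2. For the power cone $K_\alpha$ we have $J=\operatorname{diag}(\alpha,1-\alpha,1)$. For the exponential cone, which is the closure of the set

$$\left\{x:\ x^{(1)}\ge x^{(2)}\ln\tfrac{x^{(2)}}{x^{(3)}},\ \ x^{(2)}>0,\ x^{(3)}>0\right\},$$

we have $Jx=(x^{(2)},x^{(1)}-x^{(2)},x^{(3)})$. This operator is self-adjoint and indefinite:

$$\langle Jx,x\rangle=\left(x^{(3)}\right)^2+\left(x^{(1)}\right)^2-\left(x^{(1)}-x^{(2)}\right)^2.$$

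In dimension three, the canonical barrier has a smaller parameter than (3.6). Our bound improves on $n$ as soon as $\nu<\frac n2-1$, and the gain can be arbitrarily large. Consider the cone

$$K=\left\{(a,b,z)\in R_+^2\times R^m:\ a^\alpha b^{1-\alpha}\ge\|z\|_2\right\},\qquad\alpha=\tfrac1m,\quad m\ge2.$$

It has dimension $n=m+2$ and the duality $J=\operatorname{diag}(\alpha,1-\alpha,I_m)$. It admits a $3$-normal barrier [16]. By Theorem 2, it has a self-conjugate barrier with parameter $8$. By Theorem 3, this barrier is computed by one eigenvector computation and $O(\ln\ln\frac1\epsilon)$ Newton steps, for all $m$ and at all interior points.

On the other hand, the canonical barrier $F_c$ satisfies $F_c(Tx)=F_c(x)-\ln|\det T|$ for every automorphism $T$ of the cone [7, 8]. Taking $T=\operatorname{diag}(t,1,t^\alpha I_m)$, we obtain

$$F_c(t,1,0)=F_c(1,1,0)-2\ln t.$$

Thus $\lambda F_c$ can be self-concordant only for $\lambda\ge\frac12$, and then its parameter is at least $n/2$.

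Our results concern the barriers themselves. They do not improve the iteration bounds of the methods in [11]. Two quantitative questions remain open. We do not know whether the factor two in Theorem 2 can be reduced, or whether the bound in Theorem 4 can be made linear in $\nu$ for all dualities.
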